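# Minimax estimation of the common component of spatio-temporal factor models at every site of the lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The General Spatio-Temporal Factor Model of Barigozzi, La Vecchia and Liu splits an $n$-dimensional random field, observed at the $N$ sites of a box in $\mathbb Z^d$, into a common and an idiosyncratic component. We determine the minimax rate for estimating the common component at every site of every box. First, when the loadings decay geometrically, the squared error averaged over the cross-section has optimal order $n^{-1}\prod_j(1+\delta_j^{-1}\log n)+N^{-1}\log^dN$, where $\delta_j$ is the distance to the boundary along axis $j$. Second, when they decay polynomially, a face costs only a logarithm, whereas edges and corners change the exponent of $n$. Third, a convex program attains these rates under moments of any order $p>2$, with no condition on the dynamic eigenvalues or on the shape of the box.

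*MSC:* 62H25, 62M40, 62C20. *Keywords:* factor models, random fields, minimax rates, boundary effects.

## 1. Introduction

### 1.1. Factor models on a bounded lattice

Panels of images, brain scans or regional indicators record many related fields on one space-time grid. For such data, Barigozzi, La Vecchia and Liu (2025), henceforth BLL, proposed the General Spatio-Temporal Factor Model (GSTFM) $x=\chi+\xi$. The common component $\chi$ is obtained by filtering $q$ latent white noises in space and time. BLL characterize when this decomposition exists and estimate $\chi$ by dynamic principal components.

Their main statistical result is Theorem 6.2 (all our references are to the arXiv version). For unit $\ell$ and a site $\varsigma$ far from the boundary of a box with $N$ sites, it gives
$$
|\widehat\chi_{\ell\varsigma}-\chi_{\ell\varsigma}|=O_P\Big(M_1M_2M_3\max\Big\{\frac1{\sqrt n},\ \sqrt{\frac{B_1B_2B_3}{N}}\prod_j\log B_j,\ \max_jB_j^{-\vartheta_j}\Big\}\Big).\tag{1}
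$$
Here the $B_j$ are bandwidths, the $\vartheta_j$ are kernel orders, and the truncation lags $M_j$ grow like powers of the sides. The theorem requires geometric decay, moments of order $p>4$, distinct and linearly diverging eigenvalues, and three diverging sides.

This leaves open what the best rate is, and what can be achieved near the boundary. The second question matters on a lattice: in a $20\times20\times20$ box, about two thirds of the sites lie in the three outer layers.

### 1.2. Contributions: the results in brief

(i) Theorem 5.1 gives matching upper and lower bounds for $n^{-1}\|\widehat\chi_\varsigma-\chi_\varsigma\|^2$, for every $n$, every box, every site and a general class of decay profiles. For a cube in $\mathbb Z^3$ the rates are as follows.

| Site | Geometric decay | Polynomial decay of order $\kappa$ |
|---|---|---|
| centre | $1/n$ | $1/n$ |
| middle of a face | $(\log n)/n$ | $(\log n)/n$ |
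| middle of an edge | $(\log n)^2/n$ | $n^{-\kappa/(\kappa+1)}$ |
| corner | $(\log n)^3/n$ | $n^{-\kappa/(\kappa+2)}$ |
| term added at every site | $(\log N)^3/N$ | $N^{-\kappa/(\kappa+3)}$ |

(ii) The assumptions are weaker than those behind (1). Moments of order $p>2$ suffice and no eigenvalue condition is imposed. Consistency needs only $n\to\infty$ and $N\to\infty$, so all sides but one may stay fixed.

(iii) Averaging over the cross-section is necessary, because a single unit cannot in general be estimated consistently on the boundary. In the interior, Theorem 5.3 replaces (1), unit by unit, with the optimal rate $n^{-1/2}+N^{-1/2}\log^{3/2}N$.

### 1.3. Related work

The GSTFM extends the dynamic factor model of Forni et al. (2000) and Forni and Lippi (2001). For time series, rates for the two-sided estimator in the central part of the sample are given by Forni et al. (2004), Gersing et al. (2026) and, under long memory, Wen and Hurvich (2026). One-sided estimators for rational spectra are studied by Forni et al. (2017) and Barigozzi et al. (2024), and one-sided representations by Gersing (2025). The squared rate $1/n+1/N$ is known for finite-dimensional factor spaces (Bai, 2003; Gersing, 2026). For random fields we know of no earlier lower bound, and of no rate at edges or corners.

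Our method borrows several ideas. Stacking neighbouring observations is the basis of singular spectrum analysis (see Agarwal, Alomar and Shah, 2020), and averaging over shifts is the cycle spinning of Coifman and Donoho (1995). Fitting a filter of small norm by convex optimization follows Juditsky and Nemirovski (2009) and Ostrovsky et al. (2016). Mean absolute projections are used for robust principal components by McCoy and Tropp (2011), and Lemma B.2 is a small-ball argument in the style of Mendelson (2015). The log-determinant in Appendix A is a finite analogue of the causal filtering formula of Yovits and Jackson (1955). Sums like (14) also occur in online learning with feedback graphs (Alon et al., 2015).

### 1.4. Outline

Section 2 illustrates the boundary effects and Section 3 defines the model and the rate. Section 4 treats known loadings, Section 5 contains the estimators and the main theorem, and Section 6 concludes. The proofs are in Appendices A–D.

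### 1.5. Notation

For $k\in\mathbb Z^d$, $|k|$ is the maximum norm. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_p$ for the $L_p$ norm of a random variable, $\dagger$ for the conjugate transpose and $\operatorname{avg}$ for an arithmetic mean.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,q,p,K,\tau$ of Section 3, and also on $\omega$ when Assumption 5.1 is in force. The notation $Y=O_P(y)$ is uniform: for each $\epsilon>0$ there is such a constant $C_\epsilon$ with $\mathrm P(|Y|>C_\epsilon y)\le\epsilon$ for all $n$, all boxes, all sites and all models.

## 2. Motivating example

Take $d=3$ and one factor $u$. Let all $u_s$ and $\xi_{\ell s}$ be independent standard normal variables, and let the box have lowest corner $(1,1,1)$.

Consider first a spatial version of an example of Forni et al. (2015):
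$$
\chi_{1s}=u_s+\alpha u_{s-(\delta,0,0)},\qquad \chi_{\ell s}=u_s\quad(\ell\ge2).\tag{2}
$$
If $\varsigma_1=\delta$, the variable $u_{\varsigma-(\delta,0,0)}$ enters the single observation $x_{1\varsigma}$. Even given all other factor values, $\chi_{1\varsigma}$ has conditional variance $\alpha^2/(1+\alpha^2)$. With $\alpha=\delta=1$, no estimator of unit 1 is consistent on a face. In particular, the boundary term in Theorem 6.2(i) of BLL, printed as a product over the three axes, has to be a sum.

Next split the units into $g$ equal groups, and let group $i$ have common component $u_s+\alpha u_{s-k_i}$ with $k_i=(i,g+1-i,0)$. At an edge site $\varsigma=(1,1,t)$, the point $\varsigma-k_i+k_{i'}$ lies in the box only if $i'=i$. Hence $u_{\varsigma-k_i}$ enters only $n/g$ observations. With $\alpha^2=g/n$, every unit has conditional variance at least $g/(2n)$. If squared loadings at distance $g$ may be of order $g^{-\kappa}$, we can take $g\asymp n^{1/(\kappa+1)}$, and the error is of order $n^{-\kappa/(\kappa+1)}$. This construction needs two boundary directions, so it has no counterpart for time series.

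## 3. The model and the rate

### 3.1. Assumptions

On $D=\prod_{j=1}^d\{1,\dots,S_j\}$, with $N=|D|$, we observe the $\mathbb R^n$-valued field
$$
x_s=\chi_s+\xi_s,\qquad \chi_s=\sum_{k\in\mathbb Z^d}C_ku_{s-k},\qquad \xi_s=\sum_{k\in\mathbb Z^d}G_k\varepsilon_{s-k}.
$$
Here $u_s\in\mathbb R^q$, and $\varepsilon_s$ may be infinite-dimensional. Fix $p\in(2,4]$ and $K\ge10$.

A *decay profile* is a continuous, strictly decreasing function $\tau:[0,\infty)\to(0,1]$ such that $\tau(0)=1$, the ratio $\tau(2R)/\tau(R)$ is nonincreasing, and $\tau(R)=O(R^{-4d})$. Examples are $e^{-\gamma R}$ and $\exp(-R^\gamma)$ with $\gamma>0$, and $(1+R)^{-\kappa}$ with $\kappa\ge4d$.

**Assumption 3.1.** The vectors $(u_s,\varepsilon_s)$, $s\in\mathbb Z^d$, are i.i.d. and centred, with orthonormal components, and $\mathrm E|u_{js}|^p\le K$.

**Assumption 3.2.** Let $c_{\ell k}$ be row $\ell$ of $C_k$, and $\beta_k=\max\{\|G_k\|,\max_\ell\|(G_k\varepsilon_0)_\ell\|_p\}$. For all $\ell$ and all $R\ge0$,
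$$
\sum_{|k|\ge R}\|c_{\ell k}\|^2\le K\tau(R),\qquad\sum_{|k|\ge R}\beta_k^2\le K\tau(R).
$$

The Cauchy–Schwarz inequality on dyadic shells gives $\sum_k\beta_k\lesssim1$.

**Remark 3.1.** Assumptions 6.1, 6.2 and 6.4 of BLL imply ours with $d=3$, $p=4$ and $\tau(R)=e^{-\gamma R}$, by the Schur test and Minkowski's inequality. We read their two innovation fields as jointly i.i.d., as their proofs require. The components of $(u_s,\varepsilon_s)$ need not be independent.

### 3.2. The rate

Fix $\varsigma\in D$ and put $\delta_j=\min(\varsigma_j,S_j+1-\varsigma_j)$. Reflecting and relabelling axes, we assume throughout that $\varsigma_j=\delta_j$ and $S_1=\max_jS_j$. Define
$$
v(R)=\prod_j\Big(1+\frac R{\delta_j}\Big),\qquad a_j(R)=\Big(1+\frac R{S_j}\Big)\prod_{i\ne j}\Big(1+\frac R{\delta_i}\Big),\qquad a=\min_ja_j .
$$
Let $\phi(y,z)=y\log(1+z/y)$, and let $M_N$ solve $M_N^d=N\tau(M_N)$. Set
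$$
\psi(\nu)=\sup_{R\ge0}\min\big\{v(R),\,\phi\big(a(R),\nu\tau(R)\big)\big\},\qquad
\mathcal R=\frac{\psi(n)}n+\tau(M_N).\tag{3}
$$
The first term of $\mathcal R$ is the cost of not observing the factors, and the second is the cost of not knowing the loadings.

We use the following elementary facts. First, $1\le a\le a_j\le v\le(1+R)^d$. Each $f\in\{a,a_j,v\}$ is increasing, with $f(2R)\le2^df(R)$ and $f(R+1)\le2^df(R)$. Second, $\phi$ increases in both arguments, is homogeneous of degree one, and satisfies $\phi(y,z)\le z$. Third, $1\lesssim M_N\lesssim N^{1/(5d)}$. Finally, for $\nu\ge1$, define $R_*=R_*(\nu)$ by $\nu\tau(R_*)=a(R_*)$. Then
$$
\psi(\nu)\ge a(R_*)\log2.\tag{4}
$$

## 4. Recovering the common component: population results

For an integer $M\ge1$, put
$$
m_j=\min(M,\lceil S_j/3\rceil),\qquad W=\prod_j\{0,\dots,m_j-1\},\qquad r=q\prod_j(m_j+2M-2).
$$
The *patch* $X_s=(x_{s+w})_{w\in W}$ decomposes as
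$$
X_s=\Lambda U_s+\rho_s+\Xi_s .
$$
The vector $U_s\in\mathbb R^r$ lists the factor values at distance less than $M$ from $s+W$. The term $\Lambda U_s$ is the contribution of the lags $|k|<M$, $\rho_s$ is the contribution of the other lags, and $\Xi_s$ is the patch of $\xi$. We have $\operatorname{Cov}(U_s)=I$, $\mathrm E\|\rho_s\|^2\le Kn|W|\tau(M)$ and $\|\operatorname{Cov}(\Xi_s)\|\le(\sum_k\beta_k)^2$.

Let $\mathcal A$ be the compact convex set of real matrices $A=(A_{ww'})_{w,w'\in W}$, with $n\times n$ blocks, such that
$$
\|I-A\|\le1,\qquad A_{ww'}=0\ \text{ whenever }\ \varsigma+w'-w\notin D .
$$
Each $A\in\mathcal A$ defines a filter that uses observed sites only:
$$
\chi_\varsigma(A)=\operatorname*{avg}_{w\in W}\,[AX_{\varsigma-w}]_w=\frac1{|W|}\sum_{w,w'}A_{ww'}x_{\varsigma+w'-w}.
$$
For nonrandom $A\in\mathcal A$, Jensen's inequality and stationarity give
$$
\mathrm E\|\chi_\varsigma(A)-\chi_\varsigma\|^2\le\frac{\mathrm E\|A\Xi_0-(I-A)(\Lambda U_0+\rho_0)\|^2}{|W|}\lesssim\frac{\|(I-A)\Lambda\|_F^2+\|A\|_F^2}{|W|}+n\tau(M).\tag{5}
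$$

**Proposition 4.1.** *Let Assumption 3.2 hold, and let $M\ge1$, $1\le\nu\le n$ and $\lambda=n/\nu$. There is $A^*\in\mathcal A$ such that*
$$
\|(I-A^*)\Lambda\|_F^2+\lambda\|A^*\|_F^2\lesssim\lambda|W|\psi(\nu).
$$

With $\nu=n$ and $M$ large, this shows that known loadings allow an average squared error of order $\psi(n)/n$. The filter handles short lags by projecting on small cells around $\varsigma$, and long lags by one-sided filtering along a single axis.

## 5. Recovering the common component: estimation

### 5.1. Estimation in practice

Put $\nu=\min(n,N)$, $\lambda=n/\nu$ and $M=1+\lfloor\min(M_N,R_*(\nu))\rfloor$. There is a constant $N_0$ such that $S_1\ge40M$ whenever $N\ge N_0$. For $N<N_0$ we set $\widehat\chi_\varsigma=0$.

The filter is learned on $D'=\{s\in D:s_1>3S_1/4\}$. Let $V=\prod_j\{0,\dots,3m_j-3\}$. Consider the grid of spacing $5M$ through the lowest corner of $D'$, and let $z_1,\dots,z_B$ be its points with $z_b+V\subset D'$. Since $3m_j-2\le S_j$, we have $B\asymp N/|W|$.

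Let $h=|W|^{-1}\mathbf 1_W*\mathbf 1_W$ be the triangular taper, and let $\Theta=\prod_j\{2\pi l/(3m_j):0\le l<3m_j\}$. For a vector-valued field $y$, define
$$
\widetilde y_b(\theta)=\frac1{\|h\|}\sum_sh(s)e^{-i\langle s,\theta\rangle}y_{z_b+s},\qquad
\mathcal N(y)^2=\operatorname*{avg}_{\theta\in\Theta}\Big(\operatorname*{avg}_{b\le B}\|\widetilde y_b(\theta)\|\Big)^2,
$$
and
$$
J(H;y)=\max\{\mathcal N(Q^{1/2}Hy):\ Q\text{ real},\ 0\preceq Q\preceq I,\ \operatorname{tr}Q\le r\}.
$$
Our estimator is
$$
\widehat\chi_\varsigma=\chi_\varsigma(\widehat A),\qquad
\widehat A=\operatorname*{arg\,min}_{A\in\mathcal A}\big\{J(I-A;X)^2+\lambda\|A\|_F^2\big\}.\tag{6}
$$

The criterion measures the residual only in its $r$ worst directions, so most of the idiosyncratic variance is ignored. Averaging norms over blocks, instead of squared norms, protects against heavy tails and dependence across units. Since $J$ is a seminorm in each argument, (6) is strongly convex. The inner maximization is concave in $Q$.

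### 5.2. Asymptotic results

**Theorem 5.1.** *Let $\mathcal R$ be given by (3).*

*(i) Under Assumptions 3.1 and 3.2, the estimator (6) satisfies*
$$
n^{-1}\|\widehat\chi_\varsigma-\chi_\varsigma\|^2=O_P(\mathcal R).
$$

*(ii) There is $c>0$ such that, for all $n$, $D$ and $\varsigma$ and every estimator $\check\chi_\varsigma$, some Gaussian model satisfying these assumptions has*
$$
\mathrm P\big(n^{-1}\|\check\chi_\varsigma-\chi_\varsigma\|^2\ge c\,\mathcal R\big)\ge c .
$$

**Corollary 5.2.** *(i) If $\tau(R)=e^{-\gamma R}$, then for every box and every site*
$$
\mathcal R\asymp\frac1n\prod_{j=1}^d\Big(1+\frac{\log n}{\delta_j}\Big)+\frac{\log^d(2N)}N .
$$

*(ii) Let $\tau(R)=(1+R)^{-\kappa}$ and let $D$ be a cube of side $S$. Suppose that $\delta_j=1$ for $m$ axes and $\delta_j\ge S/3$ for the others. Then*
$$
\mathcal R\asymp N^{-\kappa/(\kappa+d)}+
\begin{cases}1/n,&m=0,\\ \log(2n)/n,&m=1,\\ n^{-\kappa/(\kappa+m-1)},&m\ge2.\end{cases}
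$$

**Remark 5.1.** For every $R$ we have $\psi(n)/n\le\max\{(1+R)^d/n,\tau(R)\}$. Hence uniform consistency is possible, at any site, if and only if $n\to\infty$ and $N\to\infty$.

**Remark 5.2.** The least favourable models have white idiosyncratic noise and a pervasive factor, so assuming either does not improve the rate. They are also one-sided in time when $\varsigma$ lies in the first half of the time span.

### 5.3. Single units

To compare with (1) in its own loss, we use the finite-$n$ form of the lower bound in Assumption 6.3 of BLL. Write $C(\theta)=\sum_kC_ke^{-i\langle k,\theta\rangle}$.

**Assumption 5.1.** For some $\omega>0$ and all $\theta$, $C(\theta)^\dagger C(\theta)\succeq\omega nI_q$.

Let $\delta=\min_j\delta_j$ and $L=\min(\delta,\lceil C_0\log 2N\rceil)$, with $C_0$ a large constant. Let $\widehat\Gamma(k)$ be the mean of $x_{s+k}x_s^\top$ over all $s$ with $s,s+k\in D'$. With $f(y)=1/\max(y,\omega/2)$, put
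$$
\widehat\Sigma(\theta)=\frac1n\sum_{|k|<L}\widehat\Gamma(k)e^{-i\langle k,\theta\rangle},\qquad
\widehat F(\theta)=e_\ell^\top\widehat\Sigma(\theta)f(\widehat\Sigma(\theta))=\sum_k\widehat F_ke^{-i\langle k,\theta\rangle},
$$
where $e_\ell$ is the $\ell$th coordinate vector. Define $\widetilde\chi_{\ell\varsigma}=\sum_{|k|<L}\widehat F_kx_{\varsigma-k}$, again replaced by zero when $N$ is below a constant.

**Theorem 5.3.** *Let Assumptions 3.1, 3.2 and 5.1 hold with $p=4$ and $\tau(R)=e^{-\gamma R}$. Uniformly in $\ell$,*
$$
|\widetilde\chi_{\ell\varsigma}-\chi_{\ell\varsigma}|^2=O_P\Big(\frac1n+\frac{\log^d(2N)}N+e^{-c\delta}\Big).
$$
*If $\omega\le1/(8q)$ and $n\ge2q$, none of the three terms can be improved, apart from the value of $c$.*

## 6. Conclusions and further developments

The difficulty of estimating the common component of a GSTFM depends on the site through the explicit function $\psi$. Under geometric decay each nearby face costs at most a factor $\log n$. Under polynomial decay, edges and corners cost powers of $n$.

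Three questions remain. The estimator (6) uses $\tau$ and an upper bound on $q$, and we have not studied adaptation. The exponent $4d$ in the definition of a profile comes from sample splitting and is probably not optimal. Finally, for loadings restricted to be one-sided in time, our upper bound holds everywhere, but we have shown it to be sharp only in the first half of the time span.

## References

Agarwal, A., Alomar, A. and Shah, D. (2020). On multivariate singular spectrum analysis: tensor and matrix variants. arXiv:2006.13448.

Alon, N., Cesa-Bianchi, N., Dekel, O. and Koren, T. (2015). Online learning with feedback graphs: beyond bandits. *Proc. COLT*.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Barigozzi, M., Hallin, M., Luciani, M. and Zaffaroni, P. (2024). Inferential theory for generalized dynamic factor models. *J. Econometrics* 239.

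Barigozzi, M., La Vecchia, D. and Liu, H. (2025). General spatio-temporal factor models for high-dimensional random fields on a lattice. *Ann. Statist.* 53, 268–294. arXiv:2312.02591.

Coifman, R. and Donoho, D. (1995). Translation-invariant de-noising. In *Wavelets and Statistics*. Springer.

Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2000). The generalized dynamic-factor model: identification and estimation. *Rev. Econ. Stat.* 82.

Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2004). The generalized dynamic factor model: consistency and rates. *J. Econometrics* 119.

Forni, M., Hallin, M., Lippi, M. and Zaffaroni, P. (2015). Dynamic factor models with infinite-dimensional factor spaces: one-sided representations. *J. Econometrics* 185.

Forni, M., Hallin, M., Lippi, M. and Zaffaroni, P. (2017). Dynamic factor models with infinite-dimensional factor space: asymptotic analysis. *J. Econometrics* 199.

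Forni, M. and Lippi, M. (2001). The generalized dynamic factor model: representation theory. *Econometric Theory* 17.

Gersing, P. (2025). On the existence of one-sided representations for the generalised dynamic factor model. arXiv:2410.18159.

Gersing, P. (2026). A distributed lag approach to the generalized dynamic factor model. arXiv:2410.20885.

Gersing, P., Barigozzi, M., Rust, C. and Deistler, M. (2026). The canonical decomposition of factor models: weak factors are everywhere. arXiv:2307.10067.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I: oracle inequalities. *Appl. Comput. Harmon. Anal.* 27.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

McCoy, M. and Tropp, J. (2011). Two proposals for robust PCA using semidefinite programming. *Electron. J. Stat.* 5.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.

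Ostrovsky, D., Harchaoui, Z., Juditsky, A. and Nemirovski, A. (2016). Structure-blind signal recovery. arXiv:1607.05712.

Wen, Q. and Hurvich, C. (2026). Long memory in intrinsically dynamic factor models. arXiv:2605.24156.

Yovits, M. and Jackson, J. (1955). Linear filter optimization with game theory considerations. *IRE Nat. Conv. Rec.*

## Appendix A. Proof of Proposition 4.1

Write $\psi=\psi(\nu)$, and choose $j$ with $a_j(R_*)=a(R_*)$. Put $g(R)=\phi(a(R),\nu\tau(R))$ and $g_j(R)=\phi(a_j(R),\nu\tau(R))$. Define $R_0<R_1<\cdots$ by
$$
v(R_0)=2^{d+1}\psi,\qquad a_j(R_i)=2^ia_j(R_0).
$$
By (4), $R_0\ge1$. Since $v(R_0/2)\ge2\psi$, the definition of $\psi$ gives
$$
g(R)\le\psi\qquad\text{for all }R\ge R_0/2.\tag{7}
$$

**Lemma A.1.** $\sum_{i\ge0}g_j(R_i)\lesssim\psi$.

*Proof.* We have $R_{i+d}\ge2R_i$, and $\tau(2R)/\tau(R)\le\tau(2)/\tau(1)<1$ for $R\ge1$. As $g_j\le\nu\tau$, the terms with $R_i\ge R_*$ sum to at most $C\nu\tau(R_*)=Ca(R_*)\lesssim\psi$. If $a_j(R_0)<2$, then $g_j(R_0)\le2g(R_0)\le2\psi$.

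Any remaining term has $R_i<R_*$ and $a_j(R_i)\ge2$. For such a term put $y_i=a_j(R_*)/a_j(R_i)>1$. The function $a_j$ is convex with $a_j(0)=1$, so
$$
\frac{R_*}{R_i}\le\frac{a_j(R_*)-1}{a_j(R_i)-1}\le2y_i .
$$
Let $e^\mu=\tau(R_*/2)/\tau(R_*)$. Monotonicity of $\tau(2R)/\tau(R)$ gives $\tau(R_i)\le\tau(R_*)e^{\mu\lceil\log_2(2y_i)\rceil}$. Therefore
$$
g_j(R_i)\le\frac{a(R_*)}{y_i}\Big(\log(2y_i)+\mu\lceil\log_2(2y_i)\rceil\Big).
$$
The $y_i$ form a geometric progression, so these terms sum to at most $Ca(R_*)(1+\mu)$. If any such term exists, then $R_*>R_0$, and (7) yields
$$
\psi\ge g(R_*/2)\ge2^{-d}a(R_*)\log(1+e^\mu)\gtrsim a(R_*)(1+\mu).\qquad\square
$$

**Cells and tubes.** Cut side $i$ of $W$ into intervals with lengths between $\min(\delta_i,m_i)/4$ and $\delta_i$. Products of these intervals are *cells*. A *tube* is the union of a full row of cells along axis $j$.

For a box $T\subset W$ with sides $l_i$, let $\Lambda_T$ consist of the rows of $\Lambda$ indexed by $T$. Let $\Lambda_{T,R}$ be the same matrix with the lags $|k|\ge R$ set to zero. Then
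$$
\|\Lambda_T-\Lambda_{T,R}\|_F^2\le Kn|T|\tau(R),\qquad\operatorname{rank}\Lambda_{T,R}\le q\prod_i\big(l_i+2\min(R,M)\big).\tag{8}
$$
Since $1/m_i\le1/M+3/S_i$, this rank is at most $C_1|T|v(R)$ for a cell and $C_1|T|a_j(R)$ for a tube.

**The filter.** We take $A^*$ block diagonal over tubes. Fix a tube $T$ and order its coordinates by decreasing $w_j$. Let $\Pi$ be block diagonal over the cells $T'\subset T$, acting on each as the orthogonal projection onto the range of $\Lambda_{T',R_0}$. Then $\operatorname{rank}\Pi\lesssim|T|\psi$.

Put $Z=\lambda^{-1/2}(I-\Pi)\Lambda_T$, take the Cholesky factorization $I+ZZ^\top=\mathsf L\mathsf L^\top$, and set
$$
A_T=I-\mathsf L^{-1}(I-\Pi).
$$
Clearly $\|I-A_T\|\le1$. Block $(w,w')$ vanishes unless $w'$ lies in the cell of $w$ or $w'_j>w_j$. In both cases $\varsigma+w'-w\in D$, because $2\delta_i-1\le S_i$ for all $i$ and $\delta_j+m_j-1\le S_j$. Hence $A^*\in\mathcal A$.

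Let $\Delta=\log\det(I+ZZ^\top)=\sum_l\log(1+\sigma_l^2)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $Z$. Using $\|\mathsf L^{-1}\|\le1$,
$$
\|\mathsf L^{-1}Z\|_F^2=\sum_l\frac{\sigma_l^2}{1+\sigma_l^2}\le\Delta,\qquad
\|I-\mathsf L^{-1}\|_F^2\le2\sum_l(1-\mathsf L_{ll}^{-1})\le2\sum_l\log\mathsf L_{ll}=\Delta .
$$
Since $A_T=\Pi+(I-\mathsf L^{-1})(I-\Pi)$, it follows that
$$
\|(I-A_T)\Lambda_T\|_F^2+\lambda\|A_T\|_F^2\le\lambda(\operatorname{rank}\Pi+2\Delta).\tag{9}
$$

**The determinant.** Put $n_i=C_1|T|a_j(R_i)$. Let group $0$ consist of the indices $l\le n_1$, and group $i\ge1$ of those with $n_i<l\le n_{i+1}$. Group $i$ has at most $2n_i$ members, and its $\sigma_l^2$ sum to at most $K\nu|T|\tau(R_i)$. For $i=0$ this follows from (8) and $(I-\Pi)\Lambda_{T,R_0}=0$. For $i\ge1$ it follows from (8) and the Eckart–Young theorem.

By concavity, group $i$ contributes at most $\phi(2n_i,K\nu|T|\tau(R_i))\lesssim|T|g_j(R_i)$ to $\Delta$. Lemma A.1 gives $\Delta\lesssim|T|\psi$. Summing (9) over tubes completes the proof. $\square$

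## Appendix B. Proof of Theorem 5.1(i)

### B.1. Preparatory results

Assume $N\ge N_0$. Since $\psi(N)\le\max\{v(M_N),N\tau(M_N)\}\lesssim M_N^d$, we have $\psi(\nu)/\nu\lesssim\mathcal R$. Also $r/|W|\lesssim\prod_j(1+M/S_j)\le a(M)\lesssim a(R_*)$. Together with (4) and the choice of $M$, this gives
$$
\frac{\psi(\nu)}\nu+\tau(M)+\frac{M^d}N+\frac r{n|W|}\lesssim\mathcal R,\qquad r\lesssim M^d\lesssim N^{1/5},\qquad B\gtrsim N^{4/5}.\tag{10}
$$
For a stationary field $y$, Jensen's inequality and Parseval's identity give
$$
\mathrm E\,\mathcal N(y)^2\le\operatorname*{avg}_\theta\mathrm E\|\widetilde y_1(\theta)\|^2=\mathrm E\|y_0\|^2.\tag{11}
$$

We also use symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) in the following form. Let $(Z_b^\gamma)_\gamma$, $b\le B$, be independent finite families of real random vectors, and let $\eta_b$ be independent random signs. Then
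$$
\mathrm E\max_\gamma\sup_{\|\alpha\|\le1}\Big|\operatorname*{avg}_b\big(|\alpha^\top Z_b^\gamma|-\mathrm E|\alpha^\top Z_b^\gamma|\big)\Big|^2\le16\,\mathrm E\max_\gamma\Big\|\operatorname*{avg}_b\eta_bZ_b^\gamma\Big\|^2.\tag{12}
$$

**Lemma B.1.** *The variable $\zeta=\sup_{\|\alpha\|=1}\mathcal N(\alpha^\top\Xi)$ satisfies $\mathrm E\zeta^2\lesssim1+n/B$.*

*Proof.* By the triangle inequality and $\sum_k\beta_k\lesssim1$, we may replace $\xi_s$ by $e_s=G_k\varepsilon_{s-k}/\beta_k$ for a single $k$. These vectors are i.i.d. and centred, with $\operatorname{Cov}(e_s)\preceq I$ and $\mathrm E\|e_s\|^p\le n^{p/2}$. Put
$$
Z_b(\theta)=|\Theta|^{-1/2}\sum_{s\in V}e^{-i\langle s,\theta\rangle}e_{z_b+s},\qquad
\zeta_0=\max_{\theta\in\Theta}\ \sup_{y\in\mathbb C^n,\,\|y\|=1}\operatorname*{avg}_b|y^\top Z_b(\theta)| .
$$
Let $\widehat\alpha(\theta)=\sum_w\alpha_we^{i\langle w,\theta\rangle}$ and $\widehat h(\theta)=\sum_sh(s)e^{-i\langle s,\theta\rangle}$. Since $\operatorname{supp}h+W=V$, Fourier inversion gives
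$$
\alpha^\top\widetilde\Xi_b(\theta)=\frac1{\|h\||\Theta|^{1/2}}\sum_{\theta'\in\Theta}\widehat h(\theta-\theta')\,\widehat\alpha(\theta')^\top Z_b(\theta').
$$
We have $\sum_\theta|\widehat h(\theta)|=|\Theta|=3^d|W|$, $\|h\|^2\ge2^{-d}|W|$ and $\operatorname{avg}_\theta\|\widehat\alpha(\theta)\|^2=1$. Averaging moduli over $b$ and applying Young's convolution inequality yields $\zeta\le6^{d/2}\zeta_0$.

Taking real and imaginary parts, it suffices to bound $\zeta_0$ for real $y$ and for $2|\Theta|$ real arrays $Z_b^\gamma=|\Theta|^{-1/2}\sum_{s\in z_b+V}\gamma_se_s$ with $|\gamma_s|\le1$. Here $\mathrm E|y^\top Z_b^\gamma|\le1$. Apply (12), symmetrize again site by site, and compare the signs with independent standard normal variables $g_s$. This gives
$$
\mathrm E\zeta_0^2\lesssim1+\frac1{B^2|\Theta|}\mathrm E\max_\gamma\Big\|\sum_sg_s\gamma_se_s\Big\|^2,
$$
where the sum runs over the at most $N$ sites in the blocks.

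Given $(e_s)$, each norm has mean at most $(\sum\|e_s\|^2)^{1/2}$ and is Lipschitz in $(g_s)$ with constant $\|\sum e_se_s^\top\|^{1/2}$. By Gaussian concentration, the expected maximum is at most $C(nN+\log N\cdot\mathrm E\|\sum e_se_s^\top\|)$. Symmetrization in the Frobenius norm and $p\le4$ give
$$
\mathrm E\Big\|\sum e_se_s^\top\Big\|\le N+2\,\mathrm E\Big(\sum\|e_s\|^4\Big)^{1/2}\le N+2\,\mathrm E\Big(\sum\|e_s\|^p\Big)^{2/p}\le N+2nN^{2/p}.
$$
The claim follows from $p>2$, $B|\Theta|\asymp N$ and $B\gtrsim\log N$. $\square$

**Lemma B.2.** *For some $c>0$, the event $\mathcal E=\{\mathcal N(\alpha^\top U)\ge c\|\alpha\|\text{ for all }\alpha\in\mathbb R^r\}$ has probability at least $1-CN^{-3/5}$.*

*Proof.* By the spacing of the blocks, the $\widetilde U_b(\theta)$ are i.i.d. in $b$. Any real linear form $Y$ in the factors satisfies $\|Y\|_p\lesssim\|Y\|_2$ by Rosenthal's inequality, and hence $\|Y\|_1\gtrsim\|Y\|_2$ by Hölder's inequality.

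For $\|\alpha\|=1$, put $t_b(\theta)=|\operatorname{Re}\alpha^\top\widetilde U_b(\theta)|+|\operatorname{Im}\alpha^\top\widetilde U_b(\theta)|$. The equality in (11) gives $\operatorname{avg}_\theta(\mathrm Et_1(\theta))^2\ge c_1^2$ for a constant $c_1>0$. Let $\Delta(\theta)=\sup_\alpha|\operatorname{avg}_bt_b(\theta)-\mathrm Et_1(\theta)|$. By (12),
$$
\mathrm E\Delta(\theta)^2\lesssim\mathrm E\|\widetilde U_1(\theta)\|^2/B=r/B\lesssim N^{-3/5}.
$$
Finally $\sqrt2\,\mathcal N(\alpha^\top U)\ge c_1-(\operatorname{avg}_\theta\Delta(\theta)^2)^{1/2}$, and Markov's inequality applies. $\square$

**Lemma B.3.** *For all $H$ with $\|H\|\le1$, we have $J(H;\Xi)\le\sqrt{\pi r}\,\zeta$. On $\mathcal E$ we also have $J(H;\Lambda U)\ge c\|H\Lambda\|_F$.*

*Proof.* Let $g$ be a real standard normal vector. Every complex vector $y$ satisfies $\|y\|\le\sqrt\pi\,\mathrm E_g|g^\top y|$. By Minkowski's inequality,
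$$
\mathcal N(Q^{1/2}H\Xi)\le\sqrt\pi\,\mathrm E_g\,\mathcal N(g^\top Q^{1/2}H\Xi)\le\sqrt\pi\,\zeta\,\mathrm E_g\|Q^{1/2}g\|\le\sqrt{\pi r}\,\zeta .
$$
For the second claim, let $Q$ project onto the range of $H\Lambda$, which has dimension at most $r$. Let $(y_i)$ be an orthonormal basis of this range. A mean of norms dominates the norm of the vector of mean moduli, so on $\mathcal E$
$$
\mathcal N(QH\Lambda U)^2\ge\sum_i\mathcal N(y_i^\top H\Lambda U)^2\ge c^2\|H\Lambda\|_F^2.\qquad\square
$$

### B.2. Filters of finite range

Suppose first that $C_k$ and $G_k$ vanish for $|k|>S_1/10$. Put $Y=\sqrt{\pi r}\,\zeta+\mathcal N(\rho)$. By Lemma B.3, $|J(H;X)-J(H;\Lambda U)|\le Y$ whenever $\|H\|\le1$. By Lemma B.1, (10) and (11),
$$
\mathrm EY^2\lesssim r(1+n/B)+n|W|\tau(M)\lesssim n|W|\mathcal R .
$$
On $\mathcal E$, Lemma B.3 and the minimality of $\widehat A$ give
$$
\begin{aligned}
\|(I-\widehat A)\Lambda\|_F^2+\lambda\|\widehat A\|_F^2&\lesssim J(I-A^*;X)^2+\lambda\|A^*\|_F^2+Y^2\\
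&\lesssim\mathcal N\big((I-A^*)\Lambda U\big)^2+\lambda\|A^*\|_F^2+Y^2 .
\end{aligned}
$$
By (10), (11) and Proposition 4.1, the right side has expectation at most $Cn|W|\mathcal R$.

The pair $(\widehat A,\mathcal E)$ depends on innovations with first coordinate above $3S_1/4-S_1/10$. The patches $X_{\varsigma-w}$ and the target $\chi_\varsigma$ depend on innovations with first coordinate at most $(S_1+1)/2+M+S_1/10$. These sets are disjoint because $S_1\ge40M$. We may therefore apply (5) conditionally, and since $\lambda\ge1$,
$$
\mathrm E\big[\mathbf 1_{\mathcal E}\|\widehat\chi_\varsigma-\chi_\varsigma\|^2\big]\lesssim n\mathcal R .
$$
Given $\epsilon$, Lemma B.2 and Markov's inequality prove the claim for all $N$ above some $N_\epsilon$. For $N\le N_\epsilon$, including $N<N_0$, the rate $\mathcal R$ is bounded below and $\mathrm E\|\widehat\chi_\varsigma-\chi_\varsigma\|^2\lesssim nN_\epsilon$, so the claim holds there too.

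### B.3. The general case

Let primes denote the objects obtained by deleting all lags $|k|>S_1/10$. The truncated model satisfies the same assumptions. Since $S_1\ge N^{1/d}$,
$$
\mathrm E\|x_s-x'_s\|^2+\mathrm E\|\chi_s-\chi'_s\|^2\lesssim n\tau(S_1/10)\lesssim nN^{-4}.
$$
The two objectives in (6) differ, uniformly on $\mathcal A$, by at most $\mathcal N(X-X')\{\mathcal N(X)+\mathcal N(X')\}$. By strong convexity, $\lambda\|\widehat A-\widehat A'\|_F^2$ is at most twice this quantity. Hence (11) gives
$$
\mathrm E\|\widehat A-\widehat A'\|_F^2\lesssim\nu|W|N^{-2}\le|W|/N\lesssim\mathcal R .
$$
By the Cauchy–Schwarz inequality and $\|\widehat A'\|\le2$,
$$
\|\widehat\chi_\varsigma-\widehat\chi'_\varsigma\|^2\lesssim\frac{\|\widehat A-\widehat A'\|_F^2}{|W|}\operatorname*{avg}_w\|X_{\varsigma-w}\|^2+\operatorname*{avg}_w\|(X-X')_{\varsigma-w}\|^2=O_P(n\mathcal R).
$$
Section B.2, applied to the truncated model, completes the proof. $\square$

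## Appendix C. Proof of Theorem 5.1(ii)

We use one factor and give the others zero loadings. All $u_s$ and $\xi_{\ell s}$ are independent standard normal variables. It suffices to treat the two terms of $\mathcal R$ separately.

### C.1. The term $\psi(n)/n$

For $R>R_*(n)$, the minimum in (3) is at most $n\tau(R_*)=a(R_*)$, which is $1/\log2$ times its value at $R_*$. We may therefore fix $R\le R_*(n)$ at which the minimum is at least $c\psi(n)$. Write $a=a(R)$ and $v=v(R)$, and put
$$
\eta=v/a\ge1,\qquad z=n\tau(R)/a\ge1,\qquad L=\max\{1,\lfloor\min(\eta,\log_4z)\rfloor\}.
$$
Then $aL\gtrsim\psi(n)$, $L\le\eta$, $aL\le az\le n$ and $4^L\le4z$.

**Choice of lags.** Let $\mathcal I=\prod_j\{0,\dots,\lfloor R/\delta_j\rfloor\}$, so that $|\mathcal I|\ge2^{-d}v$, and let $k(i)=(\delta_ji_j)_j$. Write $i'\to i$ if $\varsigma-k(i)+k(i')\in D$. Because $\varsigma_j=\delta_j$, this relation implies
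$$
0\le i'_j-i_j\le\frac{\min(R,S_j)}{\delta_j}\le2\,\frac{1+R/\delta_j}{1+R/S_j}\le2\eta\qquad\text{for all }j.\tag{13}
$$

Let $P=\lceil3d\eta\rceil$, and let the *level* $l(i)\in\{0,\dots,P-1\}$ be the residue of $i_1+\dots+i_d+t$ modulo $P$. For some shift $t$, at least $|\mathcal I|L/P\gtrsim aL$ indices have level below $L$. Among these choose a set $\mathcal I_0$ with $aL\lesssim|\mathcal I_0|\le\lceil aL\rceil\le n$, and put $w_i=2^{L-1-l(i)}\ge1$. Then
$$
\sum_{i\in\mathcal I_0}w_i\le aL2^L\le a4^L\le4n\tau(R).
$$
If $i'\to i$ within $\mathcal I_0$, then (13) and $L-1+2d\eta<P$ give $l(i')=l(i)+\sum_j(i'_j-i_j)$. Consequently $\sum_{i'\to i}w_{i'}\le2^dw_i$.

Finally, exchange one element of $\mathcal I_0$ for $0$ if $0\notin\mathcal I_0$, and reset $w_0=n$. By (13), $0\to i$ only for $i=0$, so the last inequality still holds for every $i\ne0$.

**The model.** Let $f_i$, $i\in\mathcal I_0$, be distinct vectors of the orthonormal cosine basis of $\mathbb R^n$, with $f_0$ constant. Their entries are at most $\sqrt{2/n}$ in modulus. Put $C_{k(i)}=\sqrt{w_i}\,f_i$, and let all other loadings vanish. Then $c_{\ell0}^2\le2$ and $\sum_{k\ne0}c_{\ell k}^2\le8\tau(R)$, and all lags satisfy $|k|\le R$. Thus Assumption 3.2 holds, and $\|C(\theta)\|^2\ge n$.

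The statistics $f_i^\top x_s=\sqrt{w_i}\,u_{s-k(i)}+f_i^\top\xi_s$ are sufficient for the factors and have independent standard normal errors. Given the data, the factor values are therefore independent and Gaussian. The conditional covariance of $\chi_\varsigma$ has trace
$$
\sum_{i\in\mathcal I_0}\frac{w_i}{1+\sum_{i'\to i}w_{i'}} .\tag{14}
$$
Each term with $i\ne0$ is at least $1/(1+2^d)$, and the term $i=0$ is at least $n/(1+5n)$. Hence (14) is at least $c|\mathcal I_0|\gtrsim\psi(n)$. By Anderson's inequality and the Paley–Zygmund inequality, $\|\check\chi_\varsigma-\chi_\varsigma\|^2$ exceeds half of (14) with probability at least $1/12$.

### C.2. The term $\tau(M_N)$

Let $\mathcal K=\{0,\dots,\lfloor M_N\rfloor\}^d$ and $m=|\mathcal K|\asymp M_N^d$, so that $m^2\lesssim N$. Put $\sigma^2=c_0/N$. Draw independent vectors $b_\ell\in\mathbb R^{\mathcal K}$, uniform on the sphere of radius $\sigma\sqrt m$, and set
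$$
\chi_{\ell s}=u_s+\sum_{k\in\mathcal K}b_{\ell k}u_{s-k}.
$$
For small $c_0$ we have $\|b_\ell\|^2\le\tau(M_N)$ and $\sum_k|b_{\ell k}|\le\sigma m\le1/2$. Every such model satisfies Assumption 3.2 and $\|C(\theta)\|^2\ge n/4$.

Let $y=(u_{\varsigma-k})_{k\in\mathcal K}$ and $\mathsf U=(u_{s-k})_{s\in D,\,k\in\mathcal K}$. Wick's formula gives $\mathrm E\|\mathsf Uy\|^2\le Nm+3m^2\lesssim Nm$. Put $t_\ell=b_\ell^\top y/\|y\|$. It is independent of $u$, with $\mathrm Et_\ell^2=\sigma^2$ and $\mathrm Et_\ell^4\le3\sigma^4$. By the Paley–Zygmund and Markov inequalities, with probability at least $24^{-2}$,
$$
\|y\|^2\ge m/2,\qquad\|\mathsf Uy\|^2\le CNm,\qquad\sigma^2/2\le t_\ell^2\le24\sigma^2.\tag{15}
$$

Reveal $u$ and the component of $b_\ell$ orthogonal to $y$. Only the sign of $t_\ell$ remains unknown in row $\ell$. This sign is uniform, and the other rows carry no information about it. On (15), the two possible Gaussian means of row $\ell$ are at distance $2|t_\ell|\|\mathsf Uy\|/\|y\|\lesssim1$, so every test of the sign errs with probability at least $c$. The two possible values of $\chi_{\ell\varsigma}$ differ by $2|t_\ell|\|y\|\gtrsim\sqrt{m/N}$. Hence, under the prior,
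$$
\mathrm P\big(|\check\chi_{\ell\varsigma}-\chi_{\ell\varsigma}|^2\ge c\,\tau(M_N)\big)\ge c\qquad\text{for every }\ell.\tag{16}
$$
The fraction of units with such an error has mean at least $c$, so it exceeds $c/2$ with probability at least $c/2$. Some model in the support of the prior does at least as badly. $\square$

## Appendix D. Proofs of Corollary 5.2 and Theorem 5.3

### D.1. Proof of Corollary 5.2

(i) Here $M_N\asymp\log2N$. Using $\psi(n)\le\max\{v(R),n\tau(R)\}$ at $R=\gamma^{-1}\log n$ gives the upper bound. For the lower bound take $R=(2\gamma)^{-1}\log n$. Then
$$
\log\Big(1+\frac{n\tau(R)}{a(R)}\Big)\ge\log\Big(1+\frac{e^{\gamma R}}{(1+R)^d}\Big)\gtrsim1+R\ge\frac{v(R)}{a(R)},
$$
so $\psi(n)\gtrsim v(R)$.

(ii) Here $\tau(M_N)\asymp N^{-\kappa/(\kappa+d)}$. For $R\le S$ and $y=1+R$ we have $v\asymp y^m$ and $a\asymp y^{(m-1)_+}$. Values $R>S$ contribute at most $n\tau(S)\le n\tau(M_N)$, both to $\psi(n)$ and to
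$$
\sup_{y\ge1}\min\{y^m,\phi(y^{(m-1)_+},ny^{-\kappa})\}.
$$
We may therefore replace $\psi(n)$ by this supremum. It has order $1$ for $m=0$ and order $\log2n$ for $m=1$. For $m\ge2$, the substitution $y=n^{1/(\kappa+m-1)}y'$ shows that it has order $n^{(m-1)/(\kappa+m-1)}$. $\square$

### D.2. Proof of Theorem 5.3

Bounded $N$ is trivial, so let $N$ be large, with $S_1\ge40L$. For Hermitian $\Sigma_1$ and $\Sigma_2$, expansion in the two eigenbases gives $\|f(\Sigma_1)-f(\Sigma_2)\|_F\lesssim\|\Sigma_1-\Sigma_2\|_F$. Since $f$ is bounded,
$$
\|e_\ell^\top\{\Sigma_1f(\Sigma_1)-\Sigma_2f(\Sigma_2)\}\|\lesssim\|e_\ell^\top(\Sigma_1-\Sigma_2)\|+\|e_\ell^\top\Sigma_2\|\,\|\Sigma_1-\Sigma_2\|_F.\tag{17}
$$

**Truncation.** Deleting the lags $|k|>S_1/10$ changes each $x_{is}$ and $\chi_{is}$ by $O(e^{-cS_1})$ in $L_4$. For each entry of $n\widehat\Sigma$, the supremum over $\theta$ is $O(L^d)$ in $L_2$, and the supremum of its change is $O(L^de^{-cS_1})$ in $L_2$. By (17), the estimator changes by $O_P(L^{3d}e^{-cS_1})$, which is negligible. The truncated model satisfies Assumption 5.1 with $\omega/2$. We work with that model, in which $\widehat F$ is independent of $(x_{\varsigma-k})_{|k|<L}$.

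**The population filter.** Put $\Sigma=CC^\dagger/n$ and $\Omega(\theta)=C(-\theta)^\top C(\theta)/n$. The matrix $\Sigma f(\Sigma)$ is the projection onto the range of $C$, and its row $\ell$ is
$$
F(\theta)=n^{-1}e_\ell^\top C(\theta)\,\Omega(\theta)^{-1}C(-\theta)^\top .
$$
The functions $e_\ell^\top C$, $n^{-1/2}C$ and $\Omega$ are analytic and uniformly bounded on a fixed complex strip. By Cauchy's estimates and Assumption 5.1, so is $\Omega^{-1}$ on a narrower strip. Hence the Fourier coefficients of $F$ satisfy $\|F_k\|\lesssim n^{-1/2}e^{-c|k|}$. Since $FC=e_\ell^\top C$,
$$
\widetilde\chi_{\ell\varsigma}-\chi_{\ell\varsigma}=\sum_{|k|<L}(\widehat F_k-F_k)x_{\varsigma-k}+\sum_{|k|<L}F_k\xi_{\varsigma-k}-\sum_{|k|\ge L}F_k\chi_{\varsigma-k}.\tag{18}
$$
The last two sums have second moments $O(1/n)$ and $O(e^{-cL})$.

**The estimated filter.** Each entry of $n\widehat\Sigma(\theta)$ is a quadratic form $\sum\alpha_{ss'}x_{is}x_{js'}$. Because all sides are at least $2L-1$, we have $\sum|\alpha_{ss'}|^2\lesssim L^d/N$. Write $x_{is}=\sum_ky^{ik}_{s-k}$, where $y_s^{ik}=c_{ik}u_s+(G_k\varepsilon_s)_i$ and $\sum_k\|y_0^{ik}\|_4\lesssim1$.

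For fixed $k$ and $k'$, two products $y^{ik}_{s-k}y^{jk'}_{s'-k'}$ are uncorrelated unless they involve the same unordered pair of sites. The corresponding part of the form thus has variance at most $2\|y_0^{ik}\|_4^2\|y_0^{jk'}\|_4^2\sum|\alpha_{ss'}|^2$. Adding standard deviations over $k$ and $k'$ shows that the entry has variance $O(L^d/N)$.

The mean of the entry is within $O(e^{-cL})$ of the corresponding entry of the spectral density of $x$. That density is $n\Sigma$ plus a matrix of bounded spectral norm. With $\epsilon^2=1/n+L^d/N+e^{-cL}$, we obtain, for all $i$ and $\theta$,
$$
\mathrm E\|e_i^\top(\widehat\Sigma-\Sigma)\|^2\lesssim\epsilon^2/n,\qquad\mathrm E\|\widehat\Sigma-\Sigma\|_F^2\lesssim\epsilon^2,\qquad\|e_\ell^\top\Sigma\|^2\lesssim1/n .
$$
By (17), $\mathrm E\|\widehat F(\theta)-F(\theta)\|^2\lesssim\epsilon^2/n$. The spectral density of $x$ has norm $O(n)$. Independence and Parseval's identity therefore bound the second moment of the first sum in (18) by $C\epsilon^2$. For large $C_0$ we have $e^{-cL}\le e^{-c\delta}+1/N$, which proves the upper bound.

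**Sharpness.** Split the units into $q$ groups of nearly equal size. Let each group except a largest one load, with coefficient one, on its own factor. In the remaining group use one of three constructions:

- Section C.1 with $R=0$ gives a conditional variance of order $1/n$ for each unit.
- Section C.2 gives the term $\log^d(2N)/N$, by (16).
- Example (2), along an axis with $\delta_j=\delta$ and with $\alpha^2=e^{-\gamma\delta}$, gives a conditional variance of at least $e^{-\gamma\delta}/2$.

All these models satisfy Assumption 5.1 with $\omega=1/(8q)$. $\square$
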